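# Minimax testing about a convex support, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn uniformly from an unknown convex body $G\subset\mathbb R^N$, $N\ge2$. The hypothesis $G=G_0$ is tested against convex bodies separated from $G_0$ in the relative volume of the symmetric difference. For any fixed $\alpha>0$ and all $n\ge N^{2+\alpha}$, we prove that the minimax rate of testing, in the worst case over $G_0$, is
$$\frac1{\sqrt n\,\sinh\{\log n/(N+1)\}},$$
up to constants depending neither on $n$ nor on $N$. The Euclidean ball attains this order. The rate is thus $N/(\sqrt n\log n)$ for $N^{2+\alpha}\le n\le2^N$, and beyond $2^N$ it is the nonparametric rate $n^{-(N+3)/(2N+2)}$, with no dimensional factor. No smoothness or symmetry is assumed. The upper bound rests on two geometric inequalities, one of which is a dimension-free dilation inequality for non-symmetric convex bodies.

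*Keywords:* convex support; dilation inequality; high dimension; Macbeath regions; minimax rate of testing; moment map

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and uniformly distributed on an unknown convex body $G\subset\mathbb R^N$, that is, a compact convex set with non-empty interior. Throughout, $n\ge2$ and $N\ge2$. We write $|\cdot|$ for the Lebesgue measure of a set and for the Euclidean norm of a vector. Given a convex body $G_0$, we test
$$H_0:G=G_0$$
against
$$H_1:G\in\Lambda(\psi)=\{G\text{ convex body}:\ |G\triangle G_0|\ge\psi|G_0|\}.$$
The errors of the first and second kind of a test $\Delta_n$ with values in $\{0,1\}$ are
$$R_0(\Delta_n)=P_{G_0}(\Delta_n=1),\qquad R_1(\Delta_n,\psi)=\sup_{G\in\Lambda(\psi)}P_G(\Delta_n=0).$$

We use the minimax approach of Ingster (1993), but we do not let the constants depend on the dimension. We call $\psi_{n,N}$ the *uniform minimax rate of testing* over a range of pairs $(n,N)$ if, for each $\beta\in(0,1)$, there are $b,b'>0$ such that, throughout this range,
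$$\sup_{G_0}\inf_{\Delta_n}\,[R_0(\Delta_n)+R_1(\Delta_n,b\psi_{n,N})]>\beta,\tag{1.1}$$
$$\sup_{G_0}\inf_{\Delta_n}\,[R_0(\Delta_n)+R_1(\Delta_n,b'\psi_{n,N})]\le\beta.\tag{1.2}$$

Gayraud (2001) studied this testing problem for boundary fragments of smoothness $\gamma$ in fixed dimension, and obtained the rate $n^{-[\gamma+(N-1)/2]/(\gamma+N-1)}$. Reiß and Wahl (2019) treated $L_p$-separation in a planar Poisson model. Gayraud's rate has an unusual feature: it is faster than $n^{-1/2}$ however large $N$ is, whereas the exponent for estimating the support tends to zero. This suggests that support testing may escape the curse of dimensionality. A fixed-dimension theorem cannot decide the matter, because the curse could lie in the constants, or in the sample size at which the asymptotic regime begins. Convex bodies are a natural class in which to ask the question, since the problem is affine invariant and has no smoothness constant to normalize.

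For convex supports and fixed $N$, the upper bound $n^{-(N+3)/(2N+2)}$, which corresponds to $\gamma=2$, follows from volume estimation (Gayraud 1997; see also Baldin and Reiß 2016). That route is closed in high dimension. Eldan (2011) showed that polynomially many points do not determine the volume of a convex body even up to a constant factor. The closest high-dimensional testing result is due to De *et al.* (2023), who detect the truncation of a standard Gaussian distribution by a convex set of mass at most $1-\varepsilon$ from $O(N/\varepsilon^2)$ points. We borrow their idea that a convex truncation leaves a trace in the radial distribution. Their analysis uses Gaussian geometry, and our lower bound shows that a linear sample size does not suffice for uniform distributions. Tests based on proximity to the boundary also appear in Berrendero *et al.* (2006).

We prove that, for every fixed $\alpha>0$, the uniform minimax rate of testing over $n\ge N^{2+\alpha}$ is
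$$\psi_{n,N}=\frac1{\sqrt n\,\sinh\{\log n/(N+1)\}}\asymp\begin{cases}N/(\sqrt n\log n),&n\le2^N,\\ n^{-(N+3)/(2N+2)},&n\ge2^N.\end{cases}\tag{1.3}$$

Section 2 defines the tests. Section 3 states the statistical results and the two geometric inequalities behind them. Section 4 discusses consequences and limitations, and Section 5 contains the proofs.

## 2. Definition of the test statistics

Let $\mu$ be the uniform distribution on $G_0$. Fix $\beta\in(0,1)$ and set $z_\beta=(8/\beta)^{1/2}$. Every test below rejects $H_0$ if some observation falls outside $G_0$.

For $S\subset G_0$, the *counting test on $S$*, based on $k$ observations, rejects when fewer than $k\mu(S)-z_\beta\sqrt{k\mu(S)}$ of them fall in $S$.

### 2.1. The dilation test

Let $Z$ be the mean of the first $n_1=\lfloor n/2\rfloor$ observations. We denote by $\overline\Delta_{1,n}$ the counting test, based on the remaining observations, on the set
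$$S_Z=\{x\in G_0:\ x+(x-Z)/N\notin G_0\}.$$
For every $Z\in G_0$ we have $\mu(S_Z)=1-(1+1/N)^{-N}$. The null distribution of the count is therefore binomial and does not depend on $G_0$. The test uses $O(nN)$ arithmetic operations and at most $2n$ queries of membership in $G_0$.

### 2.2. The combined test

Let $A\ge3$ be the absolute constant of Theorem 3.4 below, and put $B=8A^{12}$. If $n<B^N$, set $\overline\Delta_{2,n}=\overline\Delta_{1,n}$.

If $n\ge B^N$, place the origin at the centroid of $G_0$ and put $\tau=A^{12}n^{-2/(N+1)}$, so that $\tau\le1/8$. Define the shell
$$W=G_0\setminus(1+\tau/N)^{-1}G_0.\tag{2.1}$$
Let $Q_1,\dots,Q_m$ be the partition given by Theorem 3.4, and define
$$U_n=\frac1{n(n-1)}\sum_{i\ne i'}h(X_i,X_{i'}),\qquad h(x,x')=\sum_{j=1}^m\frac{I\{x\in Q_j,\,x'\in Q_j\}}{\mu(Q_j)}-1.$$
The test $\overline\Delta_{2,n}$ rejects if $\overline\Delta_{1,n}$ rejects, if the counting test on $W$ based on the whole sample rejects, or if $U_n>2z_\beta\sqrt m/n$.

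## 3. Main results

**Theorem 3.1.** *Let $\beta\in(0,1)$, and let $\psi_{n,N}$ be given by (1.3).*

*(i) There is $b_1>0$, depending only on $\beta$, such that if $G_0$ is the Euclidean unit ball, then for all $n,N\ge2$,*
$$\inf_{\Delta_n}\,[R_0(\Delta_n)+R_1(\Delta_n,b_1\min\{1,\psi_{n,N}\})]>\beta.\tag{3.1}$$

*(ii) For every $\alpha>0$ there is $b_2$, depending only on $\alpha$ and $\beta$, such that for all $N\ge2$, all $n\ge N^{2+\alpha}$ and every convex body $G_0\subset\mathbb R^N$,*
$$R_0(\overline\Delta_{2,n})+R_1(\overline\Delta_{2,n},b_2\psi_{n,N})\le\beta.\tag{3.2}$$

**Remark 3.1.** Since $\psi_{n,N}\le2$ for $n\ge N^2$, the theorem gives (1.1) and (1.2) over $n\ge N^{2+\alpha}$. In this range no convex body is harder to test than the ball, up to a factor depending only on $\alpha$ and $\beta$.

**Theorem 3.2.** *Put $\psi'_{n,N}=n^{-1/2}\max\{1,N/\log(e+n/N^2)\}$. There is $b_3$, depending only on $\beta$, such that for all $n,N\ge2$ and every convex body $G_0$,*
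$$R_0(\overline\Delta_{1,n})\le\beta/8,\qquad R_1(\overline\Delta_{1,n},b_3\psi'_{n,N})\le\beta/2.$$

**Remark 3.2.** The dilation test alone thus attains the rate (1.3) for $N^{2+\alpha}\le n\le2^N$.

The next two results are geometric. For a convex body $G$ with the origin in its interior, write $\|x\|_G=\inf\{s>0:x\in sG\}$. This gauge need not be even.

**Theorem 3.3.** *Let $\nu$ be the uniform distribution on a convex body $K$ with centroid at the origin. Let $G\subset K$ be a convex body with $\nu(G)=1-\varepsilon$, where $0<\varepsilon\le e^{-8}$. Then*
$$\int(\|x\|_G-1)_+\,d\nu(x)\le\frac{8\varepsilon}{\log(1/\varepsilon)},\tag{3.3}$$
*and, for every $s>0$,*
$$\frac{\nu((1+s)G)}{\nu(G)}\ge1+\frac\varepsilon2\min\Big\{1,\frac{s\log(1/\varepsilon)}{16}\Big\}.\tag{3.4}$$

**Remark 3.3.** For $G=-G$, bounds of this type follow from Borell (1974) and Lovász and Simonovits (1993); see Tsuji (2023) for analytic forms. Those arguments enlarge $G$ by a multiple of $G-G$, and comparing $G-G$ with $G$ can cost a factor of order $N$. For non-symmetric gauges, Bizeul and Klartag (2025) obtain related comparisons with the Gaussian measure up to logarithmic factors. Our proof uses the positive curvature of the moment map, established by Kolesnikov (2014) and developed by Klartag (2014).

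**Theorem 3.4.** *There is an absolute constant $A\ge3$ with the following property. Let $G_0\subset\mathbb R^N$, $N\ge2$, be a convex body with centroid at the origin, let $0<\tau\le1$, and define $W$ by (2.1). Then $G_0$ has a partition, up to a null set, into $m\le A^N\tau^{-(N-1)/2}$ sets $Q_j$ of positive measure such that, for every convex body $G\subset G_0$,*
$$\mu(G_0\setminus G)\le2\mu(W\setminus G)+A^N\sum_{j=1}^m\frac{\mu(Q_j\setminus G)^2}{\mu(Q_j)}.\tag{3.5}$$

**Remark 3.4.** The essential point is that $W$ has relative thickness $\tau/N$, and hence measure at most $\tau$. The factors $A^N$ do no harm, because multiplying $\tau$ by a constant reduces the bound on $m$ exponentially.

## 4. Additional remarks

### 4.1. Sample sizes

Fix $\alpha>0$ and $\beta$, and let the separation $\varepsilon$ be smaller than a suitable constant. Inverting (3.1), (3.2) and Theorem 3.2 shows that the number of observations needed in the worst case is of exact order
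$$\frac{N^2}{\varepsilon^2\log^2(1/\varepsilon)}\quad\text{if }2^{-N}\le\varepsilon\le N^{-\alpha},\qquad\qquad\varepsilon^{-2(N+1)/(N+3)}\quad\text{if }\varepsilon\le2^{-N}.$$
The constants depend only on $\alpha$ and $\beta$.

### 4.2. Testing and estimation

In Gayraud (2001), the rate of testing in the symmetric difference coincides with the rate of estimating integral functionals such as the volume. For convex bodies, (1.3) gives the same coincidence when $N$ is fixed. It fails when $n$ is polynomial in $N$. With $n=N^3$, for example, a separation of order $1/(\sqrt N\log N)$ is detectable, while by Eldan (2011) the volume cannot be estimated within a constant factor.

### 4.3. Limitations

For $n<N^{2+\alpha}$, the bounds (3.1) and Theorem 3.2 still hold but need not match. At a small fixed separation they place the worst-case sample size between the orders $N^2/\log^2N$ and $N^2$. We do not determine the exact separation constant, nor the rate for each individual $G_0$. We make no claim about the cost of computing the partition in Section 2.2.

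## 5. Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use Grünbaum's (1960) inequality: a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

Two observations serve both upper bounds.

*Reduction to subsets.* Let $G\in\Lambda(\psi)$. If $|G\setminus G_0|\ge\psi|G_0|/2$, all observations fall in $G_0$ with probability at most $(1+\psi/2)^{-n}\le2/(n\psi)$. Otherwise $|G_0\setminus G|\ge\psi|G_0|/2$, and, conditionally on falling in $G_0$, the sample is uniform on $G\cap G_0$. Both $\psi_{n,N}$ and $\psi'_{n,N}$ are at least $1/n$. For large $b_2$ and $b_3$ it therefore suffices to treat
$$G\subset G_0,\qquad\varepsilon:=\mu(G_0\setminus G)\ge\psi/2.\tag{5.1}$$

*Counting tests.* By Chebyshev's inequality, a counting test has error of the first kind at most $\beta/8$. It accepts with probability at most $\beta/8$ whenever
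$$\mu(S)-P_G(X_1\in S)\ge2z_\beta\sqrt{\mu(S)/k}.\tag{5.2}$$

### 5.1. Proof of Theorem 3.1

#### 5.1.1. Proof of (3.1)

A *cap* is the intersection of $G_0$ with an open half-space. We remove random caps, as in the constructions of Nazarov (2003) and Eldan (2011). The first lemma allows the caps to overlap.

**Lemma 5.1.** *Let $(C_\theta)$ be a measurable family of caps with $\mu(C_\theta)=q\le1/n$, and let $\sigma$ be a probability distribution for $\theta$. Put $p(x)=\sigma\{\theta:x\in C_\theta\}$ and $\chi=\int(p/q-1)^2d\mu$. Let $\varepsilon=kq$ for an integer $k\ge1$. If*
$$\eta:=n\varepsilon^2(\chi+nq)+\varepsilon(1+\chi)$$
*is smaller than a constant depending only on $\beta$, then $\inf_{\Delta_n}[R_0(\Delta_n)+R_1(\Delta_n,\varepsilon/2)]>\beta$.*

*Proof.* We may assume $\varepsilon\le1/2$. Draw $\theta_1,\dots,\theta_k$ independently from $\sigma$, and let $G=G_0\setminus\bigcup_iC_{\theta_i}$. This is a convex body, and
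$$0\le\varepsilon-\mu(G_0\setminus G)\le\sum_{i<j}\mu(C_{\theta_i}\cap C_{\theta_j}).$$
The last sum has mean at most $\varepsilon^2(1+\chi)/2$. Hence $G\in\Lambda(\varepsilon/2)$ with probability at least $1-\eta$.

Let $\mathcal L$ be the density of the resulting mixture with respect to $P_{G_0}$, and let $E_0$ denote expectation under $P_{G_0}$. Every test has total error at least $E_0\min(1,\mathcal L)-\eta$. Set
$$\xi_\theta=\frac{q-I_{C_\theta}}{1-q},\qquad Y_\theta=\prod_{i=1}^n\{1+\xi_\theta(X_i)\},\qquad Y=\int Y_\theta\,d\sigma,\qquad\zeta=\frac1Y\int\xi_\theta Y_\theta\,d\sigma,$$
with $\zeta=0$ if $Y=0$.

For a fixed sample, the prior probability that $G$ contains it is $(1-q)^{nk}Y^k$. Given this event, the $\theta_i$ are independent with $\sigma$-density $Y_\theta/Y$. The conditional mean of $\mu(G)$ is then $(1-q)^k\int(1+\zeta)^kd\mu$. Jensen's inequality for $s\mapsto s^{-n}$ gives
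$$\mathcal L\ge Y^k\Big(\int(1+\zeta)^kd\mu\Big)^{-n}\ge Y^k\exp\Big(-2nk^2\int\zeta^2d\mu\Big).\tag{5.3}$$
The second step uses $\int\zeta\,d\mu=0$ and the bound $(1+\zeta)^k\le1+k\zeta+2k^2\zeta^2$, which holds because $-1\le\zeta\le2q$ and $kq\le1/2$.

Let $\rho(\theta,\theta')=\int\xi_\theta\xi_{\theta'}\,d\mu$, so that $E_0Y_\theta Y_{\theta'}=(1+\rho)^n$. We have $|\rho|\le2q$, $\rho\ge-4q^2$ and $\iint\rho\le4q^2\chi$, where double integrals are with respect to $\sigma\otimes\sigma$. Consequently
$$\iint\rho^2\le2q\iint|\rho|\le16q^3(1+\chi).$$
Since $n|\rho|\le2$,
$$k^2E_0(Y-1)^2+nk^2E_0\Big[Y^2\!\int\zeta^2d\mu\Big]=k^2\iint\{(1+\rho)^n-1+n\rho(1+\rho)^n\}\le k^2\iint(2n\rho+Cn^2\rho^2)\le C\eta.$$
Thus, with probability at least $1-C\sqrt\eta$, both $k^2(Y-1)^2$ and $nk^2Y^2\int\zeta^2d\mu$ are at most $\sqrt\eta$. For small $\eta$, (5.3) then gives $\mathcal L\ge(1-\eta^{1/4})e^{-8\sqrt\eta}$. The lemma follows. ∎

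**Lemma 5.2.** *Let $G_0$ be the unit ball, let $\sigma$ be uniform on the unit sphere, and let $C_\theta=\{x\in G_0:\langle x,\theta\rangle>r\}$ have measure $q<1/2$. Put $\lambda=\log(1/q)/(N+1)$. Then $\chi\le C\sinh^2\lambda$.*

*Proof.* Write
$$J(r)=\mu(C_\theta)=c_N\int_r^1(1-s^2)^{(N-1)/2}ds,\qquad T(r)=\sigma(\theta_1>r).$$
Then $p(x)=T(r/|x|)$. Polar coordinates give $J(r)=Nr^N\int_r^\infty T(s)s^{-N-1}ds$, and hence $T=J-rJ'/N$. Put $\kappa=r|J'(r)|/(Nq)$. We obtain $p\le T(r)=q(1+\kappa)$, so $\chi\le\kappa$.

The identity
$$r^{-1}(1-r^2)^{(N+1)/2}=\int_r^1(N+s^{-2})(1-s^2)^{(N-1)/2}ds$$
implies $\kappa\le(r^2+1/N)/(1-r^2)$. The substitution $1-s^2=(1-r^2)(1-v^2)$, for which $s\ge v$, shows that $q\le(1-r^2)^{(N+1)/2}$. Thus $1-r^2\ge e^{-2\lambda}$. Also $1/N\le3\lambda$. It follows that
$$\kappa\le e^{2\lambda}\min(2,5\lambda).$$
This proves the lemma when $\lambda\ge1/5$.

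If $\lambda<1/5$, then $N\ge3$, and $T$ is convex on $[0,\infty)$. Differentiating $T=J-rJ'/N$ gives $|T'(r)|=(1-1/N)|J'(r)|/(1-r^2)$. Hence
$$0\le T(r)-p(x)\le r|T'(r)|(|x|^{-1}-1)\le\frac{qN\kappa}{1-r^2}(|x|^{-1}-1).$$
Moreover $\int(|x|^{-1}-1)^2d\mu=2/\{(N-1)(N-2)\}\le9/N^2$. Therefore
$$\chi\le q^{-2}\int\{T(r)-p\}^2d\mu\le9\kappa^2e^{4\lambda}\le C\lambda^2.\qquad∎$$

We now choose the parameters. Fewer observations make testing harder, and $\psi_{N+1,N}\ge1$. We may therefore assume $n\ge N+1$. Put $\ell=\log n/(N+1)\ge1/(N+1)$ and $\bar\psi=\min(1,\psi_{n,N})\ge1/n$. For $a\in(0,1)$, take
$$q=a\min(1,\ell^2)/n,$$
and choose $k$ so that $a\bar\psi\le\varepsilon=kq\le2a\bar\psi$.

If $\ell\ge1$, then $\lambda\le\ell+\frac13\log(1/a)$. If $\ell<1$, then $\lambda\le3\ell+\log(1/a)/(N+1)$, which is bounded both by $3+\frac13\log(1/a)$ and by $\ell\{3+\log(1/a)\}$. Using $\sinh\lambda\le\lambda e^\lambda$ in the second case, we find in both cases that $\sinh\lambda\le Ca^{-2/5}\sinh\ell$.

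Lemma 5.2 now gives $\chi\le Ca^{-4/5}\sinh^2\ell$. Since $nq\le\sinh^2\ell$ and $\sinh\ell\le\sqrt n$, we obtain $\eta\le Ca^{1/5}$. Choose $a$ small in terms of $\beta$. Lemma 5.1 yields (3.1) with $b_1=a/2$.

#### 5.1.2. Proof of (3.2)

We use Theorems 3.2 and 3.4, which are proved below.

If $N^{2+\alpha}\le n<B^N$, then $\log(e+n/N^2)\ge\frac\alpha{2+\alpha}\log n$, and $\psi_{n,N}\ge cn^{-1/2}\max(1,N/\log n)$. The result follows from Theorem 3.2.

Let $n\ge B^N$ and put $t=n^{-2/(N+1)}$. Then $\psi_{n,N}\ge2\sqrt{t/n}$, so by (5.1) we may assume $G\subset G_0$ and $\varepsilon\ge b_2\sqrt{t/n}$. Since $t^{-(N-1)/2}=nt$ and $N\ge2$,
$$m\le A^{N-6(N-1)}nt\le A^{-2N}nt.\tag{5.4}$$
Under $H_0$, the statistic $U_n$ is centred, with variance at most $4m/n^2$ because $\iint h^2\,d\mu\,d\mu=m-1$. Hence $R_0(\overline\Delta_{2,n})\le3\beta/8$. We show that, for large $b_2$, the probability of acceptance under $G$ is at most $\beta/2$.

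*Case 1: $\varepsilon>A^{-N}/4$.* From $1\ge\varepsilon\ge b_2/n$ we get $n\ge b_2$. Also $n^{1/4}\ge A^{3N}\ge NA^N$. Therefore
$$\psi'_{n,N}\le N/\sqrt n\le A^{-N}b_2^{-1/4}\le4\varepsilon b_2^{-1/4},$$
and Theorem 3.2 applies.

*Case 2: $\mu(W\setminus G)\ge\varepsilon/4$.* Since $\mu(W)\le\tau\le1/8$,
$$\mu(W)-P_G(X_1\in W)=\frac{\mu(W\setminus G)-\varepsilon\mu(W)}{1-\varepsilon}\ge\frac\varepsilon8.$$
As $\tau=A^{12}t$, condition (5.2) holds for large $b_2$.

*Case 3: neither of the above.* Let $\Sigma$ be the sum over $j$ in (3.5). That inequality gives $\Sigma\ge\varepsilon/(2A^N)$. By (5.4),
$$D:=E_GU_n=\sum_j\frac{\{P_G(X_1\in Q_j)-\mu(Q_j)\}^2}{\mu(Q_j)}=\frac{\Sigma-\varepsilon^2}{(1-\varepsilon)^2}\ge\frac\varepsilon{4A^N}\ge\frac{b_2\sqrt m}{4n}.$$
The $\mu$-density of $X_1$ is at most 2, and $\int\{E_Gh(x,X_1)\}^2d\mu(x)=D$. The variance formula for $U$-statistics therefore gives
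$$\operatorname{var}_G U_n\le8D/n+16m/n^2.$$
For large $b_2$ the rejection threshold is below $D/2$, and Chebyshev's inequality bounds the probability of acceptance by $C/b_2$. This proves (3.2). ∎

### 5.2. Proof of Theorem 3.2

The bound on $R_0$ holds conditionally on $Z$. Let $G$ be as in (5.1), and put $\varepsilon'=\min(\varepsilon,e^{-8})$. Among the Minkowski combinations of $G$ and $G_0$ there is a convex body $K$ with $G\subset K\subset G_0$ and $|G|=(1-\varepsilon')|K|$. The test is affine invariant, so we may assume that the uniform distribution $\nu$ on $K$ has mean zero and identity covariance.

A log-concave density on $\mathbb R$ with unit variance is bounded by 1 (Lovász and Vempala 2007, Lemma 5.5). Together with Grünbaum's inequality, this gives $\nu\{\langle x,\theta\rangle>1/4\}\ge1/e-1/4>\varepsilon'$ for every unit vector $\theta$. By separation, $G$ contains the centred ball of radius $1/4$. Furthermore,
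$$|E_GZ|\le\frac{\sqrt{\varepsilon'}}{1-\varepsilon'}\le\frac1{50},\qquad E_G|Z-E_GZ|^2\le\frac{2N}{n_1}.$$
Thus $2Z\in G$ with probability at least $1-200N/n_1$.

On this event $G/2\subset G-Z$, and hence
$$Z+(1+1/N)(G-Z)=G+(G-Z)/N\supset\{1+1/(2N)\}G.$$
For such a value of $Z$, a change of variables and (3.4) give
$$\mu(S_Z)-\frac{|S_Z\cap G|}{|G|}=\Big(1+\frac1N\Big)^{-N}\Big(\frac{|G_0\cap\{G+(G-Z)/N\}|}{|G|}-1\Big)\ge c\,\varepsilon\min\Big\{1,\frac{\log(e/\varepsilon)}N\Big\}.$$

By (5.2), the error of the second kind is at most $\beta/2$ provided that
$$\varepsilon\ge C_\beta/\sqrt n\quad\text{and}\quad\varepsilon\log(e/\varepsilon)\ge C_\beta N/\sqrt n\tag{5.5}$$
for a large constant $C_\beta$. Indeed, the second condition forces $\sqrt n\ge C_\beta N$, which also makes $200N/n_1$ small.

It remains to check (5.5) when $1\ge\varepsilon\ge b\psi'_{n,N}$, with $b=b_3/2$ large. The first condition is clear. For the second, put $x=\sqrt n/N$ and $l=\log(e+x^2)$. Then $\varepsilon\ge b/(xl)$, so $xl\ge b\ge1$ and $\log(exl)\ge l/2$. Since $s\log(e/s)$ increases on $(0,1]$,
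$$\varepsilon\log\frac e\varepsilon\ge\frac b{xl}\log\frac{exl}b\ge\frac b{xl}\cdot\frac{\log(exl)}{\log(eb)}\ge\frac b{2x\log(eb)}.$$
This gives (5.5) for large $b$. ∎

### 5.3. Proof of Theorem 3.3

#### 5.3.1. The moment map

Normalize $|K|=1$. By Berman and Berndtsson (2013), there is a smooth convex function $\varphi$ on $\mathbb R^N$ such that $\det\nabla^2\varphi=e^{-\varphi}$ and $\nabla\varphi$ is a diffeomorphism onto the interior of $K$. It carries $e^{-\varphi(y)}dy$ to $\nu$. We use $y$ and $x=\nabla\varphi(y)$ as two coordinate systems and put $H=\nabla^2\varphi(y)$. Define
$$Lf=\operatorname{tr}(H^{-1}\nabla_y^2f)=\operatorname{tr}(H\nabla_x^2f)-\langle x,\nabla_xf\rangle,$$
$$\Gamma(f,g)=\langle H^{-1}\nabla_yf,\nabla_yg\rangle=\langle H\nabla_xf,\nabla_xg\rangle,\qquad\Gamma(f)=\Gamma(f,f).$$
The two expressions for $L$ agree because differentiating $\log\det H=-\varphi$ gives $Lx_i=-x_i$.

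We use three facts from Klartag (2014, Theorem 1.1 and properties (i) and (ii) of Section 1). The third is due to Kolesnikov (2014).

- (a) The matrix $H$ is bounded.
- (b) The diffusion generated by $L$ does not explode, and $\nu$ is stationary for it.
- (c) For smooth $f$, $\ \Gamma_2(f):=\frac12L\Gamma(f)-\Gamma(f,Lf)\ge\frac12\Gamma(f)$.

By (a), (b) and Itô's formula, $\int Lf\,d\nu=0$ whenever $f$ is smooth in $x$ on a neighbourhood of $K$.

The next lemma is the logarithmic Sobolev inequality of Bakry and Émery (1985). The metric $H$ is not complete, so we include a proof. A coupling supplies the a priori gradient bound that the usual argument needs.

**Lemma 5.3.** *If $g$ is smooth and positive on a neighbourhood of $K$, then*
$$\operatorname{Ent}(g^2):=\int g^2\log\frac{g^2}{\int g^2d\nu}\,d\nu\le4\int\Gamma(g)\,d\nu.$$

*Proof.* In the two coordinate systems the diffusion satisfies
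$$dy_t=\sqrt2H^{-1/2}d\omega_t,\qquad dx_t=-x_t\,dt+\sqrt2H^{1/2}d\omega_t,$$
where $\omega$ is a Brownian motion. Run a second copy $(y'_t,x'_t)$ with the same $\omega$, and put $D_t=\langle x_t-x_t',y_t-y_t'\rangle\ge0$. The drift of $D_t$ is
$$-D_t+2(2N-\operatorname{tr}M-\operatorname{tr}M^{-1}),\qquad M=H(y_t)^{1/2}H(y'_t)^{-1/2}.$$
The eigenvalues of $M$ are positive, so this drift is at most $-D_t$. Thus $e^tD_t$ is a non-negative local supermartingale, and $ED_t\le e^{-t}D_0$.

Let $f=g^2$. By (a), $a:=\sup\Gamma(f)$ is finite. Integrating along the segment $[y,y']$ and applying the Cauchy–Schwarz inequality gives $|f(y)-f(y')|^2\le a\langle x-x',y-y'\rangle$. If $P_t$ denotes the semigroup of the diffusion, it follows that
$$|P_tf(y)-P_tf(y')|^2\le ae^{-t}\langle x-x',y-y'\rangle.\tag{5.6}$$
By local parabolic regularity, $P_tf(y)$ is smooth in $(t,y)$ and solves $\partial_tP_tf=LP_tf$. Letting $y'\to y$ in (5.6) gives $\Gamma(P_tf)\le a$. By (5.6) and stationarity, $P_tf\to\int f\,d\nu$ pointwise as $t\to\infty$.

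Fix $t$ and put $v=P_{t-s}f$ for $0\le s\le t$. The chain rule and (c) give
$$(\partial_s+L)(v\log v)=\frac{\Gamma(v)}v,\qquad(\partial_s+L)\frac{\Gamma(v)}v=2v\Gamma_2(\log v)\ge\frac{\Gamma(v)}v.$$
Both $v\log v$ and $\Gamma(v)/v$ are bounded. Along the stationary diffusion, $e^{-s}\Gamma(v)/v$ is therefore a true submartingale, and $v\log v-\int_0^s\Gamma(v)/v$ is a true martingale. Hence
$$\int f\log f\,d\nu-\int P_tf\log P_tf\,d\nu\le\int_0^te^{s-t}ds\int\frac{\Gamma(f)}f\,d\nu\le4\int\Gamma(g)\,d\nu.$$
Let $t\to\infty$. ∎

#### 5.3.2. Proof of (3.3) and (3.4)

By Grünbaum's inequality, the origin is interior to $G$. The function $F=\|\cdot\|_G$ is convex and Lipschitz, and $\langle x,\nabla F\rangle=F$ almost everywhere. Let $F_\delta$ be its mollification at scale $\delta$. Then $F_\delta$ is convex, and $\langle x,\nabla F_\delta\rangle=F_\delta+O(\delta)$ uniformly. Since $H$ is positive definite,
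$$-LF_\delta\le F_\delta+O(\delta).$$

Choose a smooth function $\vartheta_\delta>0$ with $0\le\vartheta_\delta'\le1$ and $|\vartheta_\delta(s)-(s-1)_+|\le\delta$. Apply the identity $\int Lf\,d\nu=0$ to a primitive of $\vartheta_\delta$ composed with $F_\delta$. This gives
$$\int\Gamma(\vartheta_\delta(F_\delta))\,d\nu\le\int\vartheta'_\delta(F_\delta)\Gamma(F_\delta)\,d\nu=-\int\vartheta_\delta(F_\delta)LF_\delta\,d\nu\le\int\vartheta_\delta(F_\delta)F_\delta\,d\nu+O(\delta).$$
Use Lemma 5.3 and let $\delta\to0$. For $u=(F-1)_+$ we obtain
$$\operatorname{Ent}(u^2)\le4\int(u^2+u)\,d\nu.$$

Put $p=\log(1/\varepsilon)\ge8$. Since $\nu(u>0)=\varepsilon$, Jensen's inequality gives $\operatorname{Ent}(u^2)\ge p\int u^2d\nu$. Hence $\int u^2d\nu\le(8/p)\int u\,d\nu$. Combining this with $(\int u\,d\nu)^2\le\varepsilon\int u^2d\nu$ proves (3.3).

Let $s_0=16/p$. Markov's inequality and (3.3) give $\nu((1+s_0)G)\ge1-\varepsilon/2$. The function $s\mapsto\log\{\nu((1+s)G)/\nu(G)\}$ is non-decreasing, and it is concave by the Brunn–Minkowski inequality. It vanishes at 0 and is at least $\varepsilon/2$ at $s_0$. It is therefore at least $(\varepsilon/2)\min(1,s/s_0)$, which implies (3.4). ∎

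### 5.4. Proof of Theorem 3.4

#### 5.4.1. Construction of the partition

Let $G^+=(1+\tau)G_0$. For $x$ interior to $G^+$, put
$$V(x)=(G^+-x)\cap(x-G^+).$$
The set $x+V(x)$ is the region of Macbeath (1952). If $x'=x+rv_0$ with $v_0\in V(x)$ and $0\le r<1$, then
$$(1-r)V(x)\subset V(x')\subset(1+r)V(x).\tag{5.7}$$
The first inclusion follows from the convexity of $V(x)$. The second follows from the identity $x\pm v/(1+r)=\{(x'\pm v)+r(x-v_0)\}/(1+r)$.

Fix $\delta=1/60$. Choose a maximal family $z_1,\dots,z_m\in G_0$ such that the sets $z_j+\delta V(z_j)$ are disjoint. Write $V_j=V(z_j)$ and $M_j(r)=z_j+rV_j$. This family has three properties.

*(P1) $m\le C^N\tau^{-(N-1)/2}$.* Arya *et al.* (2024) prove that a convex body $G_0$ with centroid at the origin can be covered by at most $C^N\tau^{-(N-1)/2}$ convex bodies $P$, each of which lies in $(1+\tau)G_0$ after dilation by 2 about its own centroid $o$. For such a body put $S=(P-o)\cap(o-P)$. Then $|S|\ge2^{-N}|P|$ by Milman and Pajor (2000). If $z_j\in P$, then $S\subset V_j$. The corresponding sets $z_j+\delta S$ are thus disjoint subsets of $o+2(P-o)$. Hence $P$ contains at most $(4/\delta)^N$ of the points $z_j$.

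*(P2) The sets $M_j(3\delta)$ cover $G_0$.* For $x\in G_0$, the set $x+\delta V(x)$ meets some $M_j(\delta)$, by maximality. Then $V(x)\subset2V_j$ by (5.7), and so $x\in M_j(3\delta)$.

*(P3) Each point lies in at most $(3/\delta)^N$ of the sets $M_j(1/2)$.* If $x\in M_j(1/2)$, then
$$\tfrac12V_j\subset V(x)\subset\tfrac32V_j.\tag{5.8}$$
For these indices $j$, the sets $z_j+\frac23\delta V(x)$ are disjoint subsets of $x+2V(x)$.

Define $Q_j=(G_0\cap M_j(3\delta))\setminus\bigcup_{i<j}M_i(3\delta)$. Cells of measure zero are omitted from the partition and from all sums over cells.

We also need to place copies of $V(x)$ inside $G_0$. For $x\in G_0$ and $0<s\le1$, let $\pi_{x,s}(v)=(x+sv)/(1+s\tau)$. If $v\in V(x)$, then $x+sv\in(1+s\tau)G_0$. Also $\tau x\in V(x)$. Therefore
$$\pi_{x,s}(V(x))\subset G_0\cap\{x+2sV(x)\},\tag{5.9}$$
and the Jacobian of $\pi_{x,s}$ is at least $(s/2)^N$. Taking $x=z_j$ and $s=2\delta$ shows that the convex set $D_j=G_0\cap M_j(6\delta)$ satisfies
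$$|D_j|\ge\delta^N|V_j|.\tag{5.10}$$

#### 5.4.2. A partition of unity

We measure gradients at $x$ by $|y|_x=\max_{v\in V(x)}\langle v,y\rangle$. We construct a partition of unity whose total gradient is only logarithmic in the multiplicity in (P3). A similar device is used in doubling metric spaces by Lee and Naor (2005).

On $G_0$, put
$$f_j(x)=\Big(1-\frac{\|x-z_j\|_{V_j}}{6\delta}\Big)_+,\qquad\Phi=\sum_jf_j^N,\qquad g_j=\frac{f_j^N}\Phi.$$
By (P2), $\Phi\ge2^{-N}$. The functions $g_j$ are Lipschitz, vanish off $D_j$, and sum to 1. By (5.8), $|\nabla f_j|_x\le1/(4\delta)$. Hölder's inequality and (P3) give, almost everywhere,
$$\sum_j|\nabla g_j|_x\le\frac N{2\delta}\,\frac{\sum_jf_j^{N-1}}\Phi\le\frac N{2\delta}\cdot\frac3\delta\,\Phi^{-1/N}\le\frac{3N}{\delta^2}.\tag{5.11}$$

#### 5.4.3. Proof of (3.5)

Let $E=G_0\setminus G$. The sum in (3.5) is at least $\mu(E)^2$, so the inequality is immediate if $\mu(E)\ge1/e$. Otherwise the origin is interior to $G$, by Grünbaum's inequality. Define
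$$F=\|\cdot\|_G,\qquad w=\min\{1,N(F-1)_+/\tau\},\qquad E_1=\{x\in G_0:1<F(x)<1+\tau/N\}.$$
Integrals below are Lebesgue integrals over $G_0$. Since $w=1$ on $E\setminus E_1$,
$$|E|\le|E_1|+\int w.\tag{5.12}$$

Let $\theta=(1+6/\delta^2)^{-1}<1/12$ and $e_j=|E\cap M_j(9\delta)|$. Call $j$ *light* if $e_j\le(\theta\delta)^N|V_j|$, and *heavy* otherwise.

*Step 1: if $j$ is light, then $|\nabla w|_x\le3N\,I_{E_1}(x)$ almost everywhere on $D_j$.* Let $x\in D_j\cap E$ be a point where $F$ has a gradient $y$. Then $\langle x,y\rangle>1$, while $\langle\cdot,y\rangle\le1$ on $G$. It suffices to show that $|y|_x\le3\tau$.

Suppose instead that $\langle v_0,y\rangle=|y|_x>3\tau$ for some $v_0\in V(x)$. On the subset $\frac23v_0+\frac13V(x)$ of $V(x)$ we have $\langle\cdot,y\rangle>\tau$. By (5.8) and (5.9), $\pi_{x,\delta}$ maps this subset into $E\cap M_j(9\delta)$. Hence $e_j\ge(\delta/12)^N|V_j|$, which contradicts lightness.

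*Step 2: the light indices.* Let $j$ be light and put $g=g_jw$. By (5.10), $|\{g>0\}|\le\theta^N|D_j|$. For $0<s<1$ and $x\in D_j$, define
$$g^{(s)}(x)=\max\{g(x'):x'\in D_j,\ x'-x\in s(D_j-D_j)\}.$$
For each $a>0$, the set $\{g^{(s)}>a\}$ contains $(1-s)\{g>a\}+sD_j$. The Brunn–Minkowski inequality, integrated over $a$, gives
$$\int_{D_j}g^{(s)}\ge(1-s+s/\theta)^N\int g.$$
For $x\in D_j$ we have $D_j-D_j\subset12\delta V_j\subset V(x)$. Subtract $\int g$, divide by $s$ and let $s\to0$. Since $g$ is Lipschitz, dominated convergence and Step 1 yield
$$\frac{6N}{\delta^2}\int g_jw\le\int|\nabla(g_jw)|_x\le\int w|\nabla g_j|_x+3N\int_{E_1}g_j.$$
Summing over the light indices and using (5.11), we obtain
$$\sum_{j\text{ light}}\int g_jw\le\frac12\int w+\frac{\delta^2}2|E_1|.$$
For every $j$ we also have $\int g_jw\le e_j$. Hence $\int w\le\delta^2|E_1|+2\sum_{j\text{ heavy}}e_j$, and (5.12) becomes
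$$|E|\le2|E_1|+2\sum_{j\text{ heavy}}e_j.\tag{5.13}$$

*Step 3: the heavy indices.* Let $I_j$ be the set of indices $i$ for which $Q_i$ meets $M_j(9\delta)$. For $i\in I_j$, (5.7) gives $V_i\subset2V_j$, so $Q_i\subset M_j(21\delta)\subset M_j(1/2)$. In particular $\sum_{i\in I_j}|Q_i|\le|V_j|$. For heavy $j$, the Cauchy–Schwarz inequality gives
$$e_j\le(\theta\delta)^{-N}\frac{e_j^2}{|V_j|}\le(\theta\delta)^{-N}\sum_{i\in I_j}\frac{|E\cap Q_i|^2}{|Q_i|}.$$
By (P3), each $i$ belongs to at most $(3/\delta)^N$ of the sets $I_j$. Consequently
$$\sum_{j\text{ heavy}}e_j\le\Big(\frac3{\theta\delta^2}\Big)^N\sum_i\frac{|E\cap Q_i|^2}{|Q_i|}.\tag{5.14}$$

*Step 4: $|E_1|\le|W\setminus G|$.* Put $a=1+\tau/N$. Consider a ray from the origin that leaves $G$ at radius $r_1$ and $G_0$ at radius $r_0\ge r_1$. If $r_0\le ar_1$, both $E_1$ and $W\setminus G$ meet the ray in the interval from $r_1$ to $r_0$. Otherwise their contributions in polar coordinates are proportional to $r_1^N(a^N-1)$ and $(r_0/a)^N(a^N-1)$ respectively, and the second is larger.

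Insert Step 4 and (5.14) into (5.13), and divide by $|G_0|$. Together with (P1), this proves Theorem 3.4 for a sufficiently large absolute constant $A$. ∎
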